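# OPTIMAL RECOVERY OF TENSORS WITH DECAYING MODAL SPECTRA USING GRADUAL RANK INCREASE AND PRUNING (GRIP)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient recovery of an order-$P$ tensor of side $N$ is believed to require about $N^{P/2}$ Gaussian measurements, and standard guarantees multiply this number by the rank. We show that this price is paid only once for tensors with a Gaussian core and polynomially decaying factors, the model on which Goulart and Favier observed the benefits of gradual rank increase. We propose a polynomial-time algorithm in which the modal directions already found expose the next ones. With any number $M\ge CN^{P/2}$ of measurements, up to half the ambient dimension, its error is within a constant factor of the minimax error of $M$ adaptively chosen linear measurements with unlimited computation. We determine this error, logarithmic factors included. It can be polynomially smaller than that of every Tucker model with $M$ degrees of freedom. Given one informative vector per mode, the threshold $N^{P/2}$ drops to $N$.

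**Key words.** low-rank tensor recovery, multilinear rank, gradual rank increase, hyperbolic cross, minimax rate, statistical-computational gap

**AMS subject classifications.** 15A69, 62C20, 68Q17

## 1. Introduction.

This paper concerns the estimation of a tensor $\mathcal X\in\mathbb R^{N\times\cdots\times N}$ of order $P\ge3$ from

$$y_i=\langle\mathcal M_i,\mathcal X\rangle+e_i,\qquad i=1,\dots,M,\tag{1}$$

where the $\mathcal M_i$ have independent standard Gaussian entries and the $e_i$ are independent $\mathcal N(0,\nu^2)$ errors, with $\nu\ge0$.

We write $[N]=\{1,\dots,N\}$ and denote the mode-$p$ unfolding of $\mathcal X$ by $X_{\langle p\rangle}$. For a matrix, $\|\cdot\|$ is the operator norm and $\sigma_k$ the $k$th singular value. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$.

The usual approach fits a Tucker model of multilinear rank (mrank) $\mathbf r=(R_1,\dots,R_P)$, whose number of degrees of freedom is

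$$\Phi(\mathbf r)=\textstyle\prod_pR_p+\sum_pR_p(N-R_p).$$

Goulart and Favier [5] take efficient recovery from $M\approx\Phi(\mathbf r)$ measurements as the goal. They also stress that real data have decaying spectra rather than low mrank. They therefore test their SeMPIHT algorithm on *T2 tensors*,

$$\mathcal X=\mathcal G\times_1A_1\cdots\times_PA_P,\tag{2}$$

where $\mathcal G$ is standard Gaussian, $A_p=Q_p\operatorname{diag}(1,2^{-\varphi},\dots,N^{-\varphi})$, and the orthogonal matrices $Q_p$ are unknown. In their experiments, gradual rank increase (GRI) markedly improves recovery of these tensors.

Since T2 tensors have full mrank, counting degrees of freedom does not say what is achievable. We determine the best error possible with $M$ measurements and show that a form of GRI attains it efficiently.

### 1.1. Overview of the state of the art.

For mrank $(R,\dots,R)$, a restricted isometry property holds with $O(NR+R^P)$ Gaussian measurements [15], while the guarantee of [5] requires $O(RN^{P-1})$. Spectral initialization followed by local optimization does better [7, 14, 18]. The sample sizes in these works contain a term of order at least

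$$N^{P/2}\,\|\mathcal X\|_F^2/\sigma_{\min}^2\ \ge\ RN^{P/2},$$

where $\sigma_{\min}$ is the smallest modal singular value to be resolved. With $M\asymp N^{P/2}$ they thus resolve a bounded number of directions, which leaves a constant error on a T2 tensor.

Low-degree lower bounds indicate that $N^{P/2}$ is unavoidable even in rank one [14], and a similar barrier is known in denoising [23]. The preprint [2] announces $O(NR^2+R^{P+1})$ measurements for exactly low-rank tensors. At small rank this conflicts with that evidence, and we do not rely on it.

Side information [12, 16, 21] and designed sampling [13, 22] circumvent such barriers in low-rank models. Rank continuation is used as a heuristic in [5, 10]. For matrices, it provably removes the dependence on the condition number [9]. To our knowledge, no sharp rate was known for (2).

### 1.2. Our contributions and paper organization.

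We define a rate $\Psi(M)$ for general polynomially decaying factors. For T2 tensors with $\varphi>1/2$ and $N\le M\le N^{P-\epsilon}$, it is

$$\Psi(M)\asymp\Big(\frac MN\Big)^{2-4\varphi}\Big(\log\frac{2M}N\Big)^{2\varphi(P-2)}+M^{1-2\varphi}(\log M)^{2\varphi(P-1)}.\tag{3}$$

Without noise, our results are as follows.

- Our algorithm, GRIP, has squared error $O(\Psi(M))$ as soon as $M\ge CN^{P/2}$.
- Over factors with singular values of the prescribed order, no method improves on $\Psi(M)$ by more than a constant, even if it chooses its measurements adaptively.
- For $\varphi>1$ and $M\ll N^{P/2}$, low-degree polynomials cannot detect the tensor.
- If the factors are truncated at rank $R$, exact recovery takes $O(N^{P/2}+\Phi(\mathbf r))$ measurements.

For example, when $P=3$ and $\varphi=2$, the squared error at $M=CN^{3/2}$ is already $O(N^{-3}\log^4N)$. We also give matching bounds with noise.

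Section 2 describes the model. Section 3 presents the algorithm and its guarantees, section 4 the lower bounds, and section 5 our conclusions. Proofs are in the appendices.

## 2. Tensors with decaying modal spectra.

Fix $b\ge a>1/2$ and $\kappa\ge3$.

**Definition 1.** *A* profile *is a nonincreasing $s_p:[N]\to(0,1]$ with $s_p(1)=1$ and*

$$\kappa^{-1}(j/k)^b\le s_p(k)/s_p(j)\le\kappa(j/k)^a\qquad(j\le k).$$

*Given profiles $s_1,\dots,s_P$ and $R\le N$, factors $A_p\in\mathbb R^{N\times R}$ are* admissible *if $s_p(n)/\kappa\le\sigma_n(A_p)\le s_p(n)$ for $n\le R$. Our model is (2) with deterministic, unknown, admissible factors and a standard Gaussian core.*

This is the array normal model [8] with polynomial spectra, which may differ between modes. The norm $\|\mathcal X\|_F$ is of order one in probability, so absolute and relative errors are comparable.

For $I\subseteq[P]$, put $s_I(\mathbf n)=\prod_{q\in I}s_q(n_q)$. The subscript $-p$ stands for $[P]\setminus\{p\}$, and $s=s_{[P]}$. Let $d(j)$ and $d_p(j)$ be the $j$th largest values of $s$ and $s_{-p}$, counted with multiplicity. Set

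$$\mu_p(k)=\sqrt k\,s_p(k)\,d_p(k),\qquad k\in[N].$$

Lemma 7 shows that $\mu_p(k)$ describes the size of $\sigma_k(X_{\langle p\rangle})$. Our rate is

$$\Psi(M)=M\,d(M)^2+\sum_pk\,\mu_p(k)^2,\qquad k=\lceil M/N\rceil,\tag{4}$$

where the sum is omitted if $M>N^2$. The first term accounts for the unknown core and the second for the unknown factors.

To evaluate (4) for T2 tensors, sum over dyadic boxes: for $1\le u\le N^{i-\epsilon}$, the number of $\mathbf n\in[N]^i$ with $\prod_qn_q\le u$ is of order $u\log^{i-1}(2u)$. Hence $d(M)\asymp(M/\log^{P-1}M)^{-\varphi}$ and $d_p(k)\asymp(k/\log^{P-2}(2k))^{-\varphi}$. This gives (3), whose first term is dominated by the second when $M>N^2$.

## 3. The GRIP algorithm.

GRIP maintains an estimate $\hat{\mathcal X}$ and orthogonal matrices $U_p\in\mathbb R^{N\times N}$. Each stage uses a fresh batch of $m$ measurements to form the gradient step

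$$\mathcal Z=\hat{\mathcal X}+\frac1m\sum_i\big(y_i-\langle\mathcal M_i,\hat{\mathcal X}\rangle\big)\mathcal M_i.\tag{5}$$

An unfolding of $\mathcal Z$ has $N^{P-1}$ noisy columns, which is the origin of the factor $N^{P/2}$. We will see that once a constant number of directions are known, $O(N)$ columns in the current bases suffice to reveal the next directions. The same then holds at every later rank.

### 3.1. Rank schedule and pruning.

The algorithm knows the profiles and $\nu$. It has constant parameters $\rho,\eta\in(0,1)$, $L,t_0\in\mathbb N$, and $B\ge1$. Put

$$\lambda_t=\rho^t,\qquad\tau_t=\eta\lambda_t/\sqrt N.$$

Let $r_{p,t}$ be the least $k<N$ with $\mu_p(k)\le\lambda_t$, or $N$ if there is none. Mode $p$ is *open* if $r_{p,t}<N$. Within stage $t$, write $r_p=r_{p,t}$ and $\hat s_p(n)=s_p(\min(n,r_p))$, and define

$$H_p=\{\mathbf n\in[N]^{P-1}:\hat s_{-p}(\mathbf n)\ge d_p(L^2r_p)\}.$$

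The retained set $\Lambda\subseteq[N]^P$ consists of two kinds of indices:

- those with $n_q\le r_q$ for all $q$ and $s(\mathbf n)\ge\tau_t$;
- those with $n_p>r_p$ for exactly one $p$, and $\mathbf n_{-p}\in H_p$.

The batch size is $m_t=\lceil(BV(\tau_t)+\nu^2)/\tau_t^2\rceil$, where

$$V(\tau)=\sum_{j\le N^P}\min(d(j),\tau)^2+\sum_p\sum_{k\le N}\min(\mu_p(k),\sqrt N\tau)^2 .$$

Since $\mu_p(1)=1$, we have $m_t\ge N$.

**Algorithm 1 (GRIP).**

1. Compute $U_1,\dots,U_P$ from $\lfloor M/2\rfloor$ measurements as in subsection 3.2. Set $\hat{\mathcal X}=0$.
2. For $t=t_0,t_0+1,\dots$, while $m_t$ unused measurements remain:
   - (i) Form (5) from $m_t$ of them and put $\mathcal C=\mathcal Z\times_1U_1^T\cdots\times_PU_P^T$.
   - (ii) Set $\hat{\mathcal X}\leftarrow\mathcal C_\Lambda\times_1U_1\cdots\times_PU_P$, where $\mathcal C_\Lambda$ is $\mathcal C$ with the entries outside $\Lambda$ set to zero.
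   - (iii) For each open $p$, take the submatrix of $C_{\langle p\rangle}$ with rows $r_p+1,\dots,N$ and columns $H_p$. Multiply the last $N-r_p$ columns of $U_p$ by its square matrix of left singular vectors, ordered by decreasing singular value.
3. Return $\hat{\mathcal X}$.

### 3.2. Initialization and computational cost.

By default, we form (5) with $\hat{\mathcal X}=0$ and take for $U_p$ the left singular vectors of $Z_{\langle p\rangle}$.

Alternatively, one may have *hints*: deterministic unit vectors $h_p$ with $\|A_p^Th_p\|_2\ge1/\kappa$. In that case we form two independent copies $\mathcal Z,\mathcal Z'$ of (5). For each $p$, we choose $p'\ne p$ and contract $\mathcal Z$ with the hints of the remaining modes. Let $\Pi_p$ project onto a suitable constant number of leading mode-$p$ singular vectors of the resulting matrix. The $U_p$ are then the modal singular vectors of $\mathcal Z'\times_1\Pi_1\cdots\times_P\Pi_P$.

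For $M<N^P$ there are $O(\log N)$ stages, because $m_t\ge N^P$ once $\tau_t\le d(N^P)$. The total cost is $O(MN^P+N^{P+1}\log N)$ operations. The first term is the cost of reading the $\mathcal M_i$.

### 3.3. Theoretical recovery results.

**Theorem 2.** *Fix $\delta\in(0,1)$. There are parameters of GRIP and a constant $C$, depending only on $P,a,b,\kappa,\delta$, with the following property. Let $N\ge C$, let $\mathcal X$ follow Definition 1, and suppose that*

$$C(1+\nu^2)N^{P/2}\le M\le N^P/2 .$$

*Then, with probability at least $1-\delta$ over the core and the measurements,*

$$\|\hat{\mathcal X}-\mathcal X\|_F^2\le C\min_{N\le j\le M}\Big\{\Psi(j)+\frac{\nu^2j}M\Big\}.\tag{6}$$

*In particular, the squared error is at most $C\Psi(M)$ when $\nu=0$. With hints, the same conclusions hold for $C(1+\nu^2)N\le M\le N^P/2$.*

*Proof.* See Appendix A. ∎

**Corollary 3.** *Let $\nu=0$, $s_p(n)=n^{-\varphi}$ with $\varphi>1/2$, and $\mathbf r=(R,\dots,R)$. For large $N$, with probability at least $1-\delta$, GRIP followed by a polynomial-time iteration converges linearly to $\mathcal X$ from a fixed set of*

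$$O\big(N^{P/2}+\Phi(\mathbf r)\big)$$

*measurements. With hints, $O(\Phi(\mathbf r))$ suffice.*

*Proof.* See Appendix A. ∎

The first bound is order-optimal for $R\ge\sqrt N$, and the second for every $R$.

When $\nu=0$, the profiles in Theorem 2 need not be known. Round a profile up so that it is constant on dyadic intervals and takes powers of two as values. This changes only $\kappa$ and leaves $N^{O(1)}$ candidates. Run GRIP with each, and select an output using $N$ held-out measurements. By the chi-square tail bound, these estimate all the squared errors within a factor of two with probability $1-N^{O(1)}e^{-cN}$.

### 3.4. Comparison with previous approaches.

Any tensor with $\Phi(\mathbf r)\le M$ has a modal rank at most $M^{1/P}$. By Lemma 7, for $M\le N^{P-\epsilon}$ its squared distance to a T2 tensor is at least $cM^{(2-4\varphi)/P}$. This bounds from below the error of SeMPIHT, or of any Tucker method, throughout the regime $\Phi(\mathbf r)\le M$. Rate (3) is polynomially smaller whenever $M\ge N^{P/2+\epsilon}$. For $M\ge N^2$, its exponent is $P/2$ times as large.

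Several ingredients have precedents. Projecting other modes before an SVD underlies sequential truncation [20, 5] and the analysis in [23]. The set $\Lambda$ combines a hyperbolic cross [4, 17] with arms like those of [22]. Learning easy directions to unlock harder ones resembles the staircase property of [1]. Our contribution is to show that this process sustains itself in unknown bases, with no loss accumulating over the stages.

## 4. Optimality of the recovery results.

**Theorem 4.** *Let $R=N$, with $N$ large, and $N\le M\le N^P/2$. There is $c>0$, depending only on $P,a,b,\kappa$, such that the following hold.*

*(i) For every procedure making $M$ exact linear measurements, possibly adaptive and randomized, some admissible factors give $\|\hat{\mathcal X}-\mathcal X\|_F^2\ge c\Psi(M)$ with probability at least $1/2$.*

*(ii) For every estimator based on (1), with $M\ge\nu^2N$, the same holds with $\Psi(M)$ replaced by the minimum in (6).*

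*Proof.* See Appendix B. ∎

The threshold $N^{P/2}$ can be examined by the low-degree method [11]. The next statement adapts the rank-one calculation of [14].

**Proposition 5.** *Let $\mathcal X$ be obtained by independent Haar rotations of the modes of a tensor with Frobenius norm one and entrywise $\ell_1$ norm at most $\gamma$. Let $\mathbb E_1$ refer to (1) with $\nu=0$. Let $\mathbb E_0$ refer to independent standard Gaussian $y_i$, independent of the $\mathcal M_i$. If $\xi=M\gamma^2(D/N)^{P/2}<1$, every polynomial $g$ of degree at most $D$ in the data satisfies*

$$|\mathbb E_1g-\mathbb E_0g|^2\le\frac{\xi}{1-\xi}\operatorname{Var}_0g .$$

*Proof.* See Appendix B. ∎

For normalized T2 tensors with $\varphi>1$ and Haar $Q_p$, this applies conditionally on the core, with $\gamma$ bounded in probability. It is evidence of hardness, and does not rule out all polynomial-time algorithms.

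## 5. Conclusions.

For tensors with a Gaussian core and polynomially decaying factors, the computational barrier affects only the first few modal directions. Once these are found, gradual rank increase reaches the minimax error, and adaptive measurement design gains at most a constant factor.

The guarantees concern GRIP rather than the original SeMPIHT iteration. They use the randomness of the core: in an orthogonally decomposable tensor, contraction with known directions removes the unknown ones. We have neither optimized the constants nor run numerical experiments. An analogue for tensor completion would require control of the coherence of the learned bases and remains open.

## Appendix A. Proof of our main result.

We establish four lemmas and then prove Theorem 2 and Corollary 3. Constants $c,C$ depend only on $P,a,b,\kappa,\delta$ and on parameters already fixed. Other dependence is shown by a subscript. The parameters are fixed in the order $\rho,L,t_0,\eta,B$.

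By rotational invariance of $\mathcal G$, we may assume that $A_p^TA_p$ is diagonal with nonincreasing entries. Pad $A_p$ and $\mathcal G$ with zeros to side $N$. Write $A_I=\bigotimes_{q\in I}A_q$, and likewise $U_I$, and put $S_I=\operatorname{diag}(s_I)$. Then $X_{\langle p\rangle}=A_pG_{\langle p\rangle}A_{-p}^T$ and $A_I^TA_I\preceq S_I^2$.

We repeatedly use the following fact [3]. For $m\le n$, all $m$ singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$.

Put $a'=(2a+1)/4\in(1/2,a)$, $b'=(P+1)b$, $\beta=1/(4b')$, and

$$f_\theta(x)=\min(x,\theta^{1-\beta}x^\beta)\ \ge\ \min(x,\theta).$$

Call a positive sequence $x$ *regular* if $c(j/k)^{b'}\le x(k)/x(j)\le C(j/k)^{a'}$ for $j\le k$.

**Lemma 6.** *The sequences $s_p,d,d_p,\mu_p$ are regular. If $x$ is regular and $\theta\ge x(k)$, then*

$$\textstyle\sum_jf_\theta(x(j))^2\le Ck\theta^2.\tag{7}$$

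*Proof.* Let $x$ be the decreasing rearrangement of $s_I$, and let $\#(\theta)$ count the indices with $s_I\ge\theta$.

For $\theta\le1\le u$, let $\ell$ be the least integer with $2^{a\ell}\ge\kappa^Pu$. Take an index with $s_I\ge\theta/u$. Repeatedly halve a coordinate exceeding one, rounding down, until $\ell$ halvings are made or $(1,\dots,1)$ is reached. The result has $s_I\ge\theta$, and each result has at most $(\ell+1)^P2^\ell$ preimages. Thus $\#(\theta/u)\le Cu^{1/a'}\#(\theta)$. Choose $\theta=\min(1,2x(j))$, for which $\#(\theta)\le Cj$, and $u=\theta/x(k)$. This gives the upper bound on $x(k)/x(j)$.

For the lower bound, let $\theta=x(j)$ and $h=\lceil Pk/j\rceil$. If some index with $s_I\ge\theta$ has $hn_q>N$ for all $q$, then $s_I\ge\theta(\kappa h^b)^{-P}$ everywhere. Otherwise, for some $q$, at least $j/P$ such indices have $hn_q\le N$. Replacing $n_q$ by each of $h(n_q-1)+1,\dots,hn_q$ produces at least $k$ distinct indices with $s_I\ge\theta/(\kappa h^b)$. In both cases $x(k)\ge c(j/k)^{Pb}x(j)$. Regularity of $\mu_p$ follows by multiplication.

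In (7), the terms with $j\le k$ are at most $C\theta^2(k/j)^{1/2}$, and the others at most $C\theta^2(k/j)^{2a'}$. ∎

The key property of the core is (11) below: a subspace that approximates an unfolding also approximates the whole factor. The core plays the role of the test matrix in a randomized range finder [6].

**Lemma 7.** *With probability at least $1-\delta/4$, the following hold for all $p$, all $k\in[N]$, all projectors $\Pi$, and all nonnegative, coordinatewise nonincreasing weights $v,w$:*

$$\textstyle\sum_{\mathbf n}w(\mathbf n)^2\mathcal G_{\mathbf n}^2\le C\|w\|_2^2,\tag{8}$$

$$\|\operatorname{diag}(v)G_{\langle p\rangle}\operatorname{diag}(w)\|\le C(\|v\|_2\|w\|_\infty+\|v\|_\infty\|w\|_2),\tag{9}$$

$$\sigma_k(X_{\langle p\rangle})\le C\mu_p(k),\tag{10}$$

$$\|\Pi^\perp A_p\|\le Cs_p(k)\big(1+\|\Pi^\perp X_{\langle p\rangle}\|/\mu_p(k)\big).\tag{11}$$

*If $R=N$, then also $\sigma_k(X_{\langle p\rangle})\ge c\mu_p(k)$ for $k\le cN$. For $4k\le R$, statements (10) and (11) hold in order $P=2$ as well.*

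*Proof.* A *down-set* is a set of indices closed under decreasing coordinates. There are at most $2^{Pm}$ down-sets of size $m$: explore from $(1,\dots,1)$, recording which successors of each element belong to the set.

Gaussian tail bounds and a union bound therefore give, with probability $1-\delta/8$,

$$\textstyle\sum_{\mathbf n\in J}\mathcal G_{\mathbf n}^2\le C|J|,\qquad\|G_{\langle p\rangle}[[k],J']\|^2\le C(k+|J'|)$$

for all $k$ and all down-sets $J,J'$. Now write $w^2=\int_0^{\|w\|_\infty^2}\mathbf 1_{\{w^2>u\}}\,du$. The level sets are down-sets, so (8) follows. The square of the left side of (9) is subadditive in $w^2$ and in $v^2$, since it is the norm of either Gram matrix. Integrating over both families of level sets gives (9).

For (10), let $j=\lceil k/2\rceil$. Delete from $S_pG_{\langle p\rangle}S_{-p}$ its first $j-1$ rows and its $j-1$ columns of largest weight. This is a change of rank less than $k$. The remainder has norm at most $C\mu_p(j)\le C\mu_p(k)$, by (7) and (9) with $v=\min(s_p,s_p(j))$ and $w=\min(s_{-p},d_p(j))$.

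For (11), first suppose $4k\le R$. Let $J$ consist of the $4k$ indices with largest $s_{-p}$, breaking ties lexicographically. It is a down-set, so $J\subseteq[R]^{P-1}$. With probability $1-\delta/16$, all these submatrices satisfy $\sigma_k(G_{\langle p\rangle}[[k],J])\ge c\sqrt k$. Indeed, the bound $\sqrt k/2$ fails with probability at most $2e^{-k/8}$, and boundedly many small $k$ are handled by decreasing $c$. Admissibility gives

$$\|\Pi^\perp A_pG_{\langle p\rangle}[:,J]\|\le\kappa^{P-1}\|\Pi^\perp X_{\langle p\rangle}\|/d_p(4k).$$

By (9), the rows of $G_{\langle p\rangle}$ beyond $k$ contribute at most $C\sqrt k\,s_p(k)$ to this product. Subtract them and apply a right inverse of $G_{\langle p\rangle}[[k],J]$. This bounds the first $k$ columns of $\Pi^\perp A_p$ as in (11). The remaining columns have operator norm at most $s_p(k)$.

If $4k>R$, use all $R$ rows and the $\min(4R,R^{P-1})$ indices of $[R]^{P-1}$ with largest weight. These weights are at least $cd_p(R)$, by Lemma 6 applied with side $R$. With probability $1-\delta/16$, the same argument gives $\|\Pi^\perp A_p\|\le C\|\Pi^\perp X_{\langle p\rangle}\|/(\sqrt R\,d_p(R))$. Since $\sqrt k\,d_p(k)\le C\sqrt R\,d_p(R)$, (11) follows.

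Finally, let $R=N$ and let $\Pi$ project onto the first $k-1$ left singular vectors of $X_{\langle p\rangle}$. Then $\|\Pi^\perp A_p\|\ge s_p(k)/\kappa$. Applying (11) at $hk$, with $h$ a large constant, yields $\sigma_k(X_{\langle p\rangle})\ge\mu_p(hk)\ge c\mu_p(k)$. ∎

From now on we condition on this event. In particular, $\|\mathcal X\|_F\le C$.

**Lemma 8.** *Fix $\hat{\mathcal X}$ and let $m\ge\max\{N,(\|\mathcal X-\hat{\mathcal X}\|_F^2+\nu^2)/\tau^2\}$. For fixed projectors $\Pi,\Pi'$ of rank at most $D$, the tensor (5) satisfies, with probability $1-Ce^{-cN}$,*

$$\|\Pi(\mathcal Z-\mathcal X)\|_F+\|(Z_{\langle p\rangle}-X_{\langle p\rangle})\Pi'\|\le C\tau\sqrt{N+D},\tag{12}$$

*and, for some scalar $\alpha$,*

$$\|Z_{\langle p\rangle}Z_{\langle p\rangle}^T-X_{\langle p\rangle}X_{\langle p\rangle}^T-\alpha I\|\le C(\tau\sqrt N+\tau^2N^{P/2}).\tag{13}$$

*Proof.* Write $\mathcal X-\hat{\mathcal X}=\Delta\mathcal T$ with $\Delta\ge0$ and $\|\mathcal T\|_F=1$. Put $g_i=\langle\mathcal M_i,\mathcal T\rangle$, $z_i=\Delta g_i+e_i$, and $\omega=\|z\|_2/m$. The tensors $\mathcal M_i-g_i\mathcal T$ are independent of $(g,z)$. Hence, for a standard Gaussian tensor $\mathcal W$,

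$$\mathcal Z-\mathcal X=\omega\mathcal W+\zeta\mathcal T,\qquad\zeta=\langle z,g\rangle/m-\Delta-\omega\langle\mathcal W,\mathcal T\rangle .$$

Bernstein's inequality gives $\omega\le2\tau$ and $|\zeta|\le3\tau\sqrt N$ with the stated probability. The Gaussian norm bounds now give (12).

For (13), take $\alpha=\omega^2N^{P-1}$ and use $\|W_{\langle p\rangle}W_{\langle p\rangle}^T-N^{P-1}I\|\le CN^{P/2}$. In the cross terms, $W_{\langle p\rangle}$ acts only on the fixed row spaces of $X_{\langle p\rangle}$ and $T_{\langle p\rangle}$, where its norm is at most $C\sqrt N$. ∎

We next record properties of the schedule. By minimality of $r_{p,t}$ and regularity,

$$\mu_p(k)\ge c\lambda_t\qquad\text{for }k\le\min(2r_{p,t},N),\tag{14}$$

with $c$ independent of $\rho$. Fix $\rho<\min(c,1)$. Then $r_{p,0}=1$ and

$$\min(2r_{p,t},N)\le r_{p,t+1}\le Cr_{p,t}.\tag{15}$$

By (10), there is $C_0$ such that $\sigma_{\lceil r_{p,t}/2\rceil}(X_{\langle p\rangle})\le C_0\lambda_t$ whenever $r_{p,t}<N$.

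Let $\Pi_{p,i}$ project onto the first $r_{p,i}$ columns of $U_p$. Our induction hypothesis is

$$\|\Pi_{p,i}^\perp X_{\langle p\rangle}\|\le(C_0+2)\lambda_i\qquad\text{for all }p\text{ and }0\le i\le t.\tag{$\mathrm I_t$}$$

The next lemma is deterministic, so it applies although the bases depend on $\mathcal G$.

**Lemma 9.** *Assume $(\mathrm I_t)$ and put $\bar s_p=\min(s_p,s_p(r_p))$. Let $\Pi_{I,\theta}$ project onto the columns of $U_I$ with $\hat s_I(\mathbf n)<\theta$. Then, for all $\theta>0$ and all vectors $x$,*

$$\|\Pi_{p,t}^\perp A_px\|_2\le C\|\operatorname{diag}(\bar s_p)x\|_2,\qquad\|\Pi_{I,\theta}A_Ix\|_2\le C\|f_\theta(S_I)x\|_2.\tag{16}$$

*Proof.* By (11) and (14),

$$\|\Pi_{p,i}^\perp A_p\|\le Cs_p(r_{p,i})\qquad(i\le t).\tag{17}$$

Splitting $x$ after coordinate $r_p$ proves the first inequality.

Rows $n,\dots,N$ of $U_p^TA_p$ form a matrix of norm at most $C\hat s_p(n)$. This is clear for $n=1$. For $n>1$, use (15) and (17) with the largest $i\le t$ such that $r_{p,i}<n$. Also, columns $n,\dots,N$ form a matrix of norm at most $s_p(n)$.

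Consider $T_p=\operatorname{diag}(\hat s_p)^{\beta-1}U_p^TA_pS_p^{-\beta}$. Group its rows by $l=\lfloor\log_2\min(n,r_p)\rfloor$ and its columns by $l'=\lfloor\log_2n\rfloor$. Block $(l,l')$ has norm at most

$$C\min\{s_p(2^l),s_p(2^{l'})\}\,s_p(2^l)^{\beta-1}s_p(2^{l'})^{-\beta}\le C\,2^{-a\beta|l-l'|}.$$

Summing over block diagonals gives $\|T_p\|\le C$. Taking Kronecker products,

$$\|\Pi_{I,\theta}A_Ix\|_2\le\theta^{1-\beta}\|\operatorname{diag}(\hat s_I)^{\beta-1}U_I^TA_Ix\|_2\le C\theta^{1-\beta}\|S_I^\beta x\|_2 .$$

Apply this to the part of $x$ where $s_I\ge\theta$, and apply $\|A_Ix\|_2\le\|S_Ix\|_2$ to the rest. ∎

*Proof of Theorem 2.* Let $\hat{\mathcal X}_t$ be the estimate entering stage $t$. We prove by induction that $(\mathrm I_t)$ holds and

$$\|\hat{\mathcal X}_t-\mathcal X\|_F^2\le BV(\tau_t).\tag{18}$$

Given (18), Lemma 8 applies to stage $t$ with $\tau=\tau_t$, conditionally on the past. For an open mode $p$, let $\Pi_H$ project onto the columns of $U_{-p}$ indexed by $H_p$.

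*Step 1: the discarded columns matter little.* Put $Y=\Pi_{p,t}^\perp A_pG_{\langle p\rangle}$, $\theta=d_p(L^2r_p)$, and $\theta'=d_p(Lr_p)$. By (16),

$$\|\Pi_{p,t}^\perp X_{\langle p\rangle}\Pi_H^\perp\|\le C\|Yf_\theta(S_{-p})\|.$$

On columns with $s_{-p}\ge\theta'$, we have $f_\theta(s_{-p})\le(\theta/\theta')^{1-\beta}s_{-p}$. Since $Y$ vanishes on padded columns, admissibility and $(\mathrm I_t)$ give $\|YS_{-p}\|\le C\lambda_t$. These columns therefore contribute at most $CL^{-a'(1-\beta)}\lambda_t$.

On the other columns, $f_\theta(s_{-p})\le\min(s_{-p},\theta')$. By (16), (9), and (7), they contribute at most

$$C\sqrt{Lr_p}\,s_p(r_p)\,\theta'\le CL^{1/2-a'}\mu_p(r_p)\le CL^{1/2-a'}\lambda_t .$$

None of these constants depends on $L$. We can thus fix $L$ so that

$$\|\Pi_{p,t}^\perp X_{\langle p\rangle}\Pi_H^\perp\|\le\lambda_{t+1}.\tag{19}$$

*Step 2: only $O(N)$ columns are kept.* For distinct open modes $p,q$,

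$$s_q(r_q)\le Cd_p(r_p).\tag{20}$$

If $r_q\ge r_p$, this follows from $s_q(r_p)\le d_p(r_p)$. Otherwise, using $s_p(r_q)\le d_q(r_q)$ and (14),

$$s_q(r_q)\sqrt{r_p}\,s_p(r_p)\le Cs_q(r_q)\sqrt{r_q}\,s_p(r_q)\le C\mu_q(r_q)\le C\lambda_t\le C\mu_p(r_p),$$

which is (20).

By regularity of $d_p$, at most $Cr_p$ elements of $H_p$ have $n_q\le r_q$ for all $q$. If an element has $n_q>r_q$, then (20) forces $\hat s_{q'}(n_{q'})\ge c$ in each remaining mode $q'$. Hence $\min(n_{q'},r_{q'})\le C_1$ for a constant $C_1$. Fix $t_0$ with $2^{t_0}>C_1$. For $t\ge t_0$ and large $N$, (15) gives $r_{q'}>C_1$, so $n_{q'}\le C_1$. Therefore $|H_p|\le CN$.

*Step 3: the ranks increase.* By (12) and Step 2,

$$E:=\|(Z_{\langle p\rangle}-X_{\langle p\rangle})\Pi_H\|\le C\eta\lambda_t.$$

Fix $\eta$ so that $2E\le\lambda_{t+1}$. Let $r'=r_{p,t+1}$. If $r'=N$, there is nothing to prove. Otherwise $r'\ge2r_p$, and update (iii) with Weyl's inequality gives

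$$\|\Pi_{p,t+1}^\perp X_{\langle p\rangle}\Pi_H\|\le\sigma_{r'-r_p+1}(X_{\langle p\rangle})+2E\le(C_0+1)\lambda_{t+1}.$$

The first $r_p$ columns of $U_p$ are unchanged. Adding (19) therefore proves $(\mathrm I_{t+1})$.

*Step 4: the error decreases.* By (14), $r_p\lambda_t^2\le CV(\tau_t)$ for every $p$. By Step 2,

$$|\Lambda|\le|\{s\ge\tau_t\}|+CN\textstyle\sum_pr_p\le CV(\tau_t)/\tau_t^2 .$$

So, by (12), the noise retained in update (ii) has energy at most $CV(\tau_t)$.

The complement of $\Lambda$ is covered by the three families below. We bound the energy of $\mathcal X$ on each by tensor products of (16), followed by (8) and (7).

- *Indices with $\hat s(\mathbf n)<\tau_t$.* There are none if $\tau_t\le d(N^P)$. Otherwise let $k\ge2$ be the first index with $d(k)<\tau_t$. The energy is at most $C\sum_jf_{\tau_t}(d(j))^2\le Ck\tau_t^2\le CV(\tau_t)$.
- *Indices with $n_p>r_p$ and $\mathbf n_{-p}\notin H_p$.* The energy is at most $Cr_ps_p(r_p)^2\cdot L^2r_p\,d_p(L^2r_p)^2\le Cr_p\lambda_t^2$.
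- *Indices with $n_p>r_p$ and $n_q>r_q$, where $p\ne q$.* The energy is at most $Cr_ps_p(r_p)^2\,r_qs_q(r_q)^2$. By (20), this is at most $Cr_q\lambda_t^2$.

Thus $\|\hat{\mathcal X}_{t+1}-\mathcal X\|_F^2\le CV(\tau_t)\le C\rho^{-2}V(\tau_{t+1})$, with $C$ independent of $B$. A large $B$ propagates (18). It also gives (18) for $\hat{\mathcal X}_{t_0}=0$, since $V(\tau_{t_0})\ge\eta^2\lambda_{t_0}^2$.

*Step 5: initialization.* Without hints, the assumption on $M$ makes the right side of (13) at most $\lambda_{t_0}^2/2$. Weyl's inequality then gives, for $i\le t_0$,

$$\|\Pi_{p,i}^\perp X_{\langle p\rangle}\|^2\le\sigma_{r_{p,i}+1}(X_{\langle p\rangle})^2+\lambda_{t_0}^2.$$

This implies $(\mathrm I_{t_0})$. It is the only use of $M\gtrsim N^{P/2}$.

With hints, Lemma 8 applies to $\mathcal Z,\mathcal Z'$ with $\tau\sqrt N\le\zeta$, for any prescribed constant $\zeta>0$. The contraction of $\mathcal X$ is $Y=\gamma A_pG'A_{p'}^T$, where $G'$ is an $R\times R$ standard Gaussian matrix and $\kappa^{2-P}\le\gamma\le1$. Give $\Pi_p$ rank $4k$. By (12),

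$$\|\Pi_p^\perp Y\|\le\sigma_{4k+1}(Y)+C\zeta.$$

If $4k\le R$, apply (10) and (11) in order two. If $4k>R$, then $\sigma_{4k+1}(Y)=0$, and $\|G'^{-1}\|\le C_k$ with probability as close to one as desired. In either case, with probability $1-\delta/4$ for all $p$,

$$\|\Pi_p^\perp A_p\|\le Cs_p(k)+C_k\zeta.$$

For small $\zeta$, splitting coordinates at $k$ and using (8) gives $\|\Pi_p^\perp X_{\langle p\rangle}\|_F\le C\sqrt k\,s_p(k)$. Therefore

$$\|\mathcal Z'\times_1\Pi_1\cdots\times_P\Pi_P-\mathcal X\|_F\le Ck^{1/2-a}+C_k\zeta .$$

Choose $k$, then $\zeta$, to make this at most $\lambda_{t_0}$. Weyl's inequality again yields $(\mathrm I_{t_0})$.

*Step 6: counting measurements.* At least $k^2$ values of $s$ are no smaller than $s_p(k)d_p(k)$, so

$$\mu_p(k)\le\sqrt k\,d(k^2)\qquad(k\le N).\tag{21}$$

Extend $\mu_p$ to $N<k\le N^{P-1}$ by $\mu_p(k)=\mu_p(N)d(Nk)/d(N^2)$. The extension is regular, and $\mu_p(k)\le\sqrt N\,d(Nk)$ for $k>N$ by (21). Including it in (4) changes $\Psi$ by a bounded factor. In particular, $\Psi(j')\asymp\Psi(j)$ when $j'\asymp j$.

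For $N\le j\le N^P$, put $\theta_j^2=\Psi(j)/j$. Then $\theta_j\ge d(j)$ and $\sqrt N\theta_j\ge\mu_p(\lceil j/N\rceil)$. For $\tau\ge\theta$ we have $\min(x/\tau,1)\le(\theta/\tau)^\beta f_\theta(x)/\theta$. Hence (7) gives

$$V(\tau)/\tau^2\le Cj(\theta_j/\tau)^{2\beta}\qquad(\tau\ge\theta_j).\tag{22}$$

Given $j\in[N,M]$ and a small constant $\epsilon$, set $j'=\min(j,\lfloor\epsilon M\rfloor)$ and $\tau^2=\theta_{j'}^2+\nu^2/(\epsilon M)$. The assumption on $M$ ensures $j'\ge N$. Summing the geometric series from (22),

$$\sum_{t:\,\tau_t\ge\tau}m_t\le C(j'+\nu^2/\tau^2)\le2C\epsilon M\le M/2 .$$

The first stage $T$ that is not executed therefore has $\tau_T<\tau$. By (18) and (22),

$$\|\hat{\mathcal X}_T-\mathcal X\|_F^2\le BV(\tau)\le Cj'\tau^2\le C\big(\Psi(j)+\nu^2j/M\big).$$

The $O(\log N)$ uses of Lemma 8 fail with total probability $o(1)$, which completes the proof. ∎

*Proof of Corollary 3.* Note that $\Phi(\mathbf r)\asymp NR+R^P$. Run GRIP with $M=\lceil C_*(N^{P/2}+NR+R^P)\rceil$, omitting $N^{P/2}$ if there are hints. If $M>N^P/2$, take $N^P$ measurements and invert instead.

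Step 6 gives $\lambda_T^2\le CN\Psi(M)/M\le C\big(Nd(M)^2+\mu_p(\lceil M/N\rceil)^2\big)$. Define $\varphi'<\varphi$ by $3(2\varphi'-1)=2(2\varphi-1)$. Then $d(M)\le CM^{-\varphi'}$. Since $M\ge C_*NR$ and $M\ge R^3$,

$$Nd(M)^2\le C(C_*R)^{-1}R^{2-4\varphi}\le C\mu_p(R)^2/C_* .$$

By regularity, the second term obeys the same bound. So, for any prescribed constant $h$, a large $C_*$ ensures $r_{p,T}\ge\min(hR,N)$.

Let $\Pi_p=\Pi_{p,t}$ for the first $t$ with $r_{p,t}\ge\min(hR,N)$. Its rank is at most $ChR$. For large $h$, (17) gives $\|\Pi_p^\perp A_p\|\le\sigma_R(A_p)/2$. Hence

$$\|\Pi_px\|_2\ge\|x\|_2/2\quad\text{on the range of }A_p.\tag{23}$$

By [15, Theorem 2], $O(\epsilon^{-2}(NR'+R'^P))$ normalized Gaussian measurements preserve the squared norm of every tensor with modal ranks at most $R'$ up to a factor $1\pm\epsilon$, with probability $1-e^{-cN}$. Take one such batch, with $R'=CR$, and reuse it throughout. By polarization, whenever $\hat{\mathcal X}$ has modal ranks at most $R$, the tensor (5) satisfies

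$$|\langle\mathcal Z-\mathcal X,\mathcal T\rangle|\le\epsilon\Delta\|\mathcal T\|_F,\qquad\Delta=\|\hat{\mathcal X}-\mathcal X\|_F,$$

for all $\mathcal T$ with modal ranks at most $R'/2$.

Start from $\hat{\mathcal X}=0$. Let $\Theta_p$ project onto the $R$ leading left singular vectors of $Z_{\langle p\rangle}\Pi_{-p}$, where $\Pi_{-p}=\bigotimes_{q\ne p}\Pi_q$. Update $\hat{\mathcal X}\leftarrow\mathcal Z\times_1\Theta_1\cdots\times_P\Theta_P$.

Put $F=(\Theta_pZ_{\langle p\rangle}-X_{\langle p\rangle})\Pi_{-p}$. Optimality of the truncated SVD gives $\|F\|_F^2\le2\langle Z_{\langle p\rangle}-X_{\langle p\rangle},F\rangle$, so $\|F\|_F\le2\epsilon\Delta$. By (23), $\|\Theta_p^\perp X_{\langle p\rangle}\|_F\le2^P\epsilon\Delta$. The new error is thus at most $(1+P2^P)\epsilon\Delta$, which is at most $\Delta/2$ for small $\epsilon$. ∎

## Appendix B. Proofs of the lower bounds.

*Proof of Theorem 4.* For each $j\in[N,N^P/2]$, we construct a conditionally Gaussian prior on $\mathcal X$ whose covariance eigenvalues $v_1\ge v_2\ge\cdots$ satisfy

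$$jv_{2j}\ge c\Psi(j).\tag{24}$$

Let $k=\lceil j/N\rceil$. Taking all $A_q=S_q$ gives $v_i=d(i)^2$, which accounts for the first term of (4). By (21), that term dominates up to a constant when $k\ge c'N$, for any fixed $c'>0$.

For smaller $k$ and a given $p$, replace $A_p$ by

$$\Big(\tfrac23I+\tfrac1{9\sqrt N}\Gamma\Big)S_p,$$

with $\Gamma$ standard Gaussian. This factor is admissible when $\|\Gamma\|\le3\sqrt N$, which has probability $1-o(1)$. Reveal $\mathcal G$, and let $\mathcal X^0$ be the tensor with all factors $S_q$. Then $\mathcal X$ is Gaussian, with covariance eigenvalues $\sigma_i(X^0_{\langle p\rangle})^2/(81N)$, each repeated $N$ times. By Lemma 7, $jv_{2j}\ge ck\mu_p(k)^2$ with probability at least $3/4$. Choosing the prior that corresponds to the largest term gives (24).

(i) Take $j=M$ and use the classical conditioning argument for Gaussian priors [19]. Fix the internal randomness of the procedure. After each linear measurement, even an adaptive one, the posterior is Gaussian and its covariance decreases by a positive semidefinite matrix of rank at most one. The final covariance thus has at least $M$ eigenvalues no smaller than $v_{2M}$. Consequently, the squared error of any estimate stochastically dominates $v_{2M}\chi_M^2$. It is at least $c\Psi(M)$ with probability $3/4-o(1)$. Averaging over $\Gamma$ provides fixed admissible factors.

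(ii) Let $j$ be the largest integer in $[N,M]$ with $\Psi(j)\ge\nu^2j/M$. It exists because $\Psi(N)\ge1$. The minimum in (6) is at most $2\Psi(j)$. If $j=M$, apply (i). Otherwise $\Psi(j)\asymp\nu^2j/M$.

Use the prior (24) and reveal all but its $j$ leading principal components. The remaining $M\times j$ design has norm at most $3\sqrt M$ with probability $1-o(1)$. The posterior covariance is then at least $(v_j^{-1}+9M/\nu^2)^{-1}I$. As in (i), the squared error is at least $cj\min(v_j,\nu^2/M)\ge c\Psi(j)$ with probability $3/4-o(1)$. ∎

*Proof of Proposition 5.* Expand $g$ in the Hermite basis, which is orthonormal under $\mathbb E_0$. For one measurement of a unit tensor $\mathcal X$,

$$\mathbb E[h_i(y)h_\alpha(\mathcal M)\mid\mathcal X]=\mathbf 1_{\{|\alpha|=i\}}\sqrt{i!/\alpha!}\;\mathcal X^\alpha .$$

Let $\mathcal X'$ be an independent copy of $\mathcal X$. The Cauchy–Schwarz inequality and the multinomial theorem give

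$$|\mathbb E_1g-\mathbb E_0g|^2\le\operatorname{Var}_0g\sum_{1\le j\le D/2}\binom{M+j-1}{j}\,\mathbb E\langle\mathcal X,\mathcal X'\rangle^j .$$

The inner product of two independent uniform unit vectors has $L^j$ norm at most $\sqrt{j/N}$. Expand both tensors into rank-one terms. By Minkowski's inequality, $\langle\mathcal X,\mathcal X'\rangle$ has $L^j$ norm at most $\gamma^2(j/N)^{P/2}$. The binomial coefficient is at most $M^j$, so the sum is at most $\sum_{j\ge1}\xi^j$. ∎
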